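# Robust Interaction: A Short Analysis of 2RI

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A database can find a user's favorite tuple by showing two tuples at a time and asking which is better, even if each answer is wrong with probability up to $\theta<1/2$. For $n$ candidate points in two dimensions and fixed $\theta$, the paper *Robust Interaction* states that its algorithm *2RI* succeeds with probability at least $1-\delta$ after an expected $O(\frac{1}{-\log 2\theta}\log n\log\frac{\log n}{\delta})$ questions. We give a short, self-contained proof for *2RI* itself, with explicit constants, after settling three boundary cases in its description. The original proof estimates how far errors displace the search. We use only that an iteration is error-free with probability at least $1/4$.

The same counting gives the paper's bound for *Verify-Point*, assuming the pruning property used in its original proof. We also show that the paper's lower bound holds for $d\ge3$ (for $\delta\le1/4$ and questions about dataset points) but fails for $d=2$, and that its bound for *Verify-Space* cannot hold for every user.

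## 1 INTRODUCTION

A tenant looking through thousands of apartments can rarely say how much rent a square meter is worth to her. She can, however, choose between two apartments, and an interactive system can use such choices to find her favorite. If the system trusts every choice, one careless click may discard that apartment for good.

*Robust Interaction* [1] handles such errors by asking several questions without protection and then verifying a few of them by majority vote. Its headline result, Theorem 2, is the guarantee for the two-dimensional algorithm *2RI*. We take this as the main theorem.

The proof in [1] studies the distance from the favorite point to the range found by an unprotected binary search. It estimates the mean and variance of this distance, applies Chebyshev's inequality to large ranges and Markov's inequality to small ones, and sums the waiting times. None of this is needed. The unprotected search asks at most $t=\lceil\log\frac1{2\theta}\rceil$ questions, and $t\theta\le\frac12$. So at least half of the time it meets no error at all.

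**Contributions.** Firstly, we turn this observation into a complete proof of the main theorem that relies on no lemma of [1] and no result on noisy search. Secondly, we show that for fixed $\theta$ the bound on the number of questions holds on every run. Thirdly, we obtain the bound for *Verify-Point* from the same counting lemma, under an explicit pruning assumption. Finally, we combine known techniques to determine for which $d\ge2$ the lower bound of [1] holds.

**Organizations.** Section 2 states the problem and treats the lower bound, and Section 3 reviews earlier work. Section 4 proves the main theorem and needs only Sections 2.1 and 2.2. Section 5 covers higher dimensions, and Section 6 concludes. Our Theorems 1–3 are numbered like their counterparts in [1].

## 2 PROBLEM DEFINITION

### 2.1 Terminologies

The dataset is a finite set $D\subset[0,1]^d$ in which every coordinate attains the value 1. A user has an unknown nonnegative *utility vector* $u$ with coordinate sum 1. The *top-1 point*, assumed unique, maximizes $u\cdot p$ over $D$.

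As in [1], the input consists of the *candidates* $p_1,\dots,p_n$. These are the nonzero points of $D$ that are vertices of the convex hull of $D$, the origin and the standard unit vectors. The top-1 point is a candidate, denoted $p_h$. Throughout, $n\ge2$, $0<\delta\le\frac12$, and $\log$ has base 2.

### 2.2 Handling Random Errors

A *question*, or *round*, displays two points of $D$ and asks which has the higher utility. Conditioned on everything that happened before, the answer is wrong with probability at most $\theta$, where $0<\theta<\frac12$. Independent errors are a special case.

As in the proof of Corollary 1 of [1], upper bounds in $O(\cdot)$ notation treat $\theta$ as fixed unless we say otherwise. For the main theorem we also give the explicit dependence on $\theta$.

### 2.3 Lower Bound

Theorem 1 of [1] asserts that, in every dimension, some dataset requires an expected

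$$\Omega\Big(\frac{4\theta^2(1-\theta)}{(1-2\theta)^2}\,\log n\,\log\frac{\log n}{\delta}\Big)\tag{1}$$

rounds. In fact the answer depends on the dimension. Let $\kappa(x)=(1-2x)\ln\frac{1-x}{x}$.

**Theorem 1.** *(a) For every $d\ge3$ there are a dataset of $n$ candidates and a user with the following property. Any algorithm that displays only dataset points, halts almost surely, and succeeds with probability at least $1-\delta$ for all users asks this user at least $(n-1)\kappa(\delta)/\kappa(\theta)$ questions in expectation.*

*(b) (Feige et al. [5].) For $d=2$ and fixed $\theta$, $O(\log\frac n\delta)$ questions suffice for success probability $1-\delta$.*

*Proof sketch.* For (a), we build a dataset in which any one point can be moved to the top of the ranking without reordering the others. Each such move must be ruled out separately. For (b), we run a binary search that may backtrack. Appendix A gives both proofs in full. □

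Since $\ln x\le x-1$, we have $\frac1{\kappa(\theta)}\ge\frac{\theta}{(1-2\theta)^2}\ge\frac{4\theta^2(1-\theta)}{(1-2\theta)^2}$. Also, $\kappa(\delta)=\Omega(\log\frac1\delta)$ for $\delta\le\frac14$. Hence (a) implies (1) for $d\ge3$ and $\delta\le\frac14$. By (b), (1) is false for $d=2$, and the bound for *2RI* is not optimal, contrary to Corollary 1 of [1].

## 3 RELATED WORK

The algorithms studied here come from [1], a version of which was published by Chen and Wong [2]. Our numbering and comments refer to the manuscript [1] only. We know of no independent analysis of *2RI*.

Noisy binary search has a long history [3, 4, 5]. For fixed $\theta$, protecting every question by a majority vote already achieves $O(\log n\log\frac{\log n}\delta)$ (see, e.g., [8]), and Feige et al. [5] achieve $O(\log\frac n\delta)$. These results concern other algorithms. The content of the main theorem is that *2RI*, which verifies only a few answers per iteration, has its guarantee. We therefore analyze *2RI* itself.

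Our tools are standard. Working in blocks short enough to be free of noise is a familiar idea from interactive coding, the field begun by Schulman [9]. Lemma 2 is a Chernoff bound, and Lemma 3 is the argument behind Wald's identity. The dataset in Theorem 1(a) adapts a construction of Kane, Lovett, Moran and Zhang [6]. The probabilistic argument applied to it is the one Zhu et al. [10] use for noisy maximum finding.

Compared with [1], we keep the plan of counting productive iterations and taking a union bound over the checks. We remove the distance estimate (Lemma 4 of [1]), the two size regimes and the Gaussian approximation. This also closes a gap. That lemma claims that, on a range of size $m$, the unprotected search ends at distance at least $\lceil2\theta m\rceil$ from $h$ with probability at most $\frac1{m\theta}$. For $m=1000$, $\theta=0.1$ and $h=1$, the claimed bound is $0.01$. Yet a wrong first answer, which can have probability $0.1$, leaves the search at distance at least 500.

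## 4 TWO-DIMENSIONAL ALGORITHM

In this section $d=2$. Section 4.1 reduces the problem to a search for the index $h$, Section 4.2 treats majority votes, and Section 4.3 proves the main theorem.

### 4.1 Preliminaries

Number the candidates clockwise, starting at the upper left. For $1\le r<n$, *question $r$* displays $p_r$ and $p_{r+1}$.

**Lemma 1.** *The correct answer to question $r$ is $p_r$ if $h\le r$, and $p_{r+1}$ otherwise.*

*Proof.* By convexity, $p_{r+1}-p_r$ has direction $(\cos\varphi_r,-\sin\varphi_r)$ with $0\le\varphi_1<\dots<\varphi_{n-1}\le\frac\pi2$. Let $u$ have direction $(\sin\psi,\cos\psi)$ with $\psi\in[0,\frac\pi2]$. Then $u\cdot(p_{r+1}-p_r)$ has the sign of $\psi-\varphi_r$, which decreases in $r$. So the utilities rise strictly to their unique maximum and then fall strictly. □

### 4.2 Checking Subroutine

To *check* a question is to take the majority of $k=2j+1$ answers to it. We call the result the *verdict*. As in [1], the first vote may be an answer given earlier, and voting may stop once the majority is decided. For $0<\alpha<1$, let

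$$k(\alpha)=2\left\lceil\frac{\log(1/\alpha)}{-\log\big(4\theta(1-\theta)\big)}\right\rceil+1 .$$

**Lemma 2.** *With $k=k(\alpha)$, a verdict is wrong with probability at most $\alpha$, conditioned on the history before the check.*

*Proof.* Imagine that all votes are cast, and let $W$ count the errors among the last $2j$. A wrong verdict requires $W\ge j$. For $z=\frac{1-\theta}\theta>1$,

$$P(W\ge j)\le z^{-j}E[z^W]\le z^{-j}(1-\theta+\theta z)^{2j}=(4\theta(1-\theta))^j\le\alpha.\qquad\square$$

The next lemma bounds the length of a run and its chance of failure together.

**Lemma 3.** *Suppose an algorithm runs in stages, each containing at most $b$ checks with $k=k(\alpha)$. Suppose each stage, given that it starts, is "good" with probability at least $\gamma>0$, and no run has more than $g$ good stages. Then the expected number of stages is at most $g/\gamma$, and some verdict is wrong with probability at most $b\alpha g/\gamma$.*

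*Proof.* Let $q_i$ be the probability that stage $i$ starts, so the expected number of stages is $\sum_iq_i$. The expected number of good stages is at least $\gamma\sum_i q_i$ and at most $g$. By Lemma 2, the expected number of wrong verdicts is at most $b\alpha\sum_iq_i$. □

### 4.3 2RI

The algorithm keeps a range of indices $R=[L,U]$, initially $[1,n]$. While $m=|R|\ge2$, it sets $w=\lceil2\theta m\rceil$ and performs the following iteration.

- **Step 1 (Shrinking).** Start from $R'=[L',U']=R$. Ask question $r=\lfloor\frac{L'+U'}2\rfloor$ once, and replace $R'$ by $[L',r]$ or $[r+1,U']$ as the answer indicates. Repeat until $|R'|\le w$.
- **Step 2 (Verification and Correction).** Check questions $L'-1$ and $U'$, where they exist.
  - If the verdicts place $h$ in $R'$, set $R=R'$.
  - If a verdict says $h<L'$, set $R=[L,L'-1]$. If this range has more than $w$ elements, also check question $L'-w-1$ and keep the side indicated.
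  - Otherwise a verdict says $h>U'$. Proceed symmetrically.

When one index remains, the algorithm returns its point.

This is *2RI* with three boundary cases settled:

1. The midpoint is rounded down. The ceiling printed in [1] does not split a range of size 2.
2. Step 1 asks at least one question. This is automatic for $\theta\le\frac14$. For larger $\theta$, the algorithm would otherwise stall whenever $w=m$.
3. If $R$ becomes empty, a case that [1] leaves unspecified, the run stops and counts as a failure.

**Theorem 2 (main theorem).** *Let $t=\lceil\log\frac1{2\theta}\rceil$, $g=\lceil\frac{2\log n}t\rceil$, $\alpha=\frac\delta{12g}$ and $k=k(\alpha)$. Then 2RI, as specified above, outputs $p_h$ with probability at least $1-\delta$. Its expected number of rounds is at most $4g(t+3k)$, which for fixed $\theta$ is*

$$O\Big(\frac1{-\log2\theta}\,\log n\,\log\frac{\log n}\delta\Big).\tag{2}$$

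*Proof.* Let $s=\max(1,t-1)\ge t/2$. Since $2^{-t}\le2\theta<2^{1-t}$, Step 1 asks between 1 and $t$ questions and ends with $|R'|\le\lceil m/2^s\rceil$.

Call an iteration *good* if its answers in Step 1 and its verdicts in Step 2 are all correct. As $t\theta<t2^{-t}\le\frac12$, a union bound shows that each iteration is good with probability at least

$$1-t\theta-3\alpha\ge\tfrac14 .$$

Each end of $R'$ that differs from the corresponding end of $R$ was set by an answer in Step 1. In a good iteration, the verdict on that question agrees with the answer. The new range is therefore $R'$ or empty, and has size at most $\lceil m/2^s\rceil$. No iteration enlarges the range, and $2^{sg}\ge n$. Hence no run has more than $g$ good iterations.

By Lemma 3 with $b=3$ and $\gamma=\frac14$, the expected number of iterations is at most $4g$, and each uses at most $t+3k$ rounds. Moreover, all verdicts are correct with probability at least $1-12g\alpha=1-\delta$. An index leaves $R$ only when a verdict excludes it, so in that case $h$ is never removed and $p_h$ is returned. Finally, $g=O(\log n)$ and $k=O(\log\frac{\log n}\delta)$, which gives (2). □

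The factor $\frac1{-\log2\theta}$ is not merely absorbed into the constant. Once $\log n\ge1/\theta$, we have $t\le\log\log n$ and $g\le\frac{3\log n}{-\log2\theta}$. For such $n$, (2) holds with one absolute constant for all $\theta\le0.49$. Some restriction is unavoidable, since the expression in (2) tends to 0 with $\theta$ when $n$ and $\delta$ are fixed.

**Corollary 1.** *For fixed $\theta$, every run of 2RI with the above $k$ uses $O(\log n\log\frac{\log n}\delta)$ rounds.*

*Proof.* If Step 1 asks one question, then $|R'|\ge m/3$. Otherwise its last question halves a range larger than $w$, so $|R'|\ge w/2\ge\theta m$. In both cases $|R'|\le2m/3$. Step 2 either keeps exactly $R'$ or discards all of it. So every iteration removes at least a $\min(\theta,\frac13)$ fraction of $R$, and there are $O(\log n)$ iterations. □

## 5 MULTI-DIMENSIONAL ALGORITHM

### 5.1 Verify-Point

*Verify-Point* keeps a nonempty region of utility vectors, initially all of them, and the set $C$ of candidates that are top-1 somewhere in that region. It alternates two phases until $|C|=1$.

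- **Conjecture Phase** asks unprotected questions and changes neither the region nor $C$.
- **Verification Phase** checks one or more of these questions, each of which cuts the current region. After each check, it keeps the part of the region that agrees with the verdict and updates $C$.

Let $conj\ge\log n$ be an upper bound on the length of a Conjecture Phase. (In [1] it ranges from order $\log n$ to order $n$.) A *stage* is one check, together with the Conjecture Phase immediately before it, if there is one.

The guarantee in [1] involves a data-dependent "pruning power" $c=1/\log\frac1{1-\lambda}$, where $0<\lambda<1$. Its proof uses $\lambda$ through the following property.

> **(P)** Given that it starts, each stage removes at least a $\lambda$ fraction of $C$ with probability at least $1-\theta$.

In [1], $\lambda$ is described informally as an average, and (P) is inferred from the reliability of a single answer. This inference is not automatic, because the question to check is chosen after the answers are seen. We take (P) as the assumption that defines $c$.

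**Theorem 3.** *Fix $\theta$, let $k=k(\frac\delta{2n})$, and assume (P). Then Verify-Point outputs $p_h$ with probability at least $1-\delta$, and its expected number of rounds is $O\big(\frac c{1-\theta}\log n\,(conj+\log\frac1\delta)\big)$.*

*Proof.* Call a stage good if it removes at least a $\lambda$ fraction of $C$. Since $C$ is never empty, there are at most $\min(n,c\log n)$ good stages. Apply Lemma 3 with $b=1$ and $\gamma=1-\theta>\frac12$. The expected number of stages is at most $\frac{c\log n}{1-\theta}$, and each uses at most $conj+k=O(conj+\log\frac1\delta)$ rounds. With probability at least $1-\delta$ all verdicts are correct. Then $u$ stays in the region and $p_h$ stays in $C$. □

This is the bound in Theorem 3 of [1], whose additional $\log\log n$ term is absorbed by $conj$.

### 5.2 Verify-Space

Theorem 4 of [1] asserts an expected $O\big(\frac d{1-2\theta}\log n\,(conj+\log\log n+\log\frac1\delta)\big)$ rounds for the variant *Verify-Space*, where $conj$ does not depend on $\delta$. This cannot hold for every user. Fix $d=3$, $\theta$ and a large $n$, and let $\delta\to0$. The asserted coefficient of $\log\frac1\delta$ is $O(\log n)$, whereas Theorem 1(a) forces it to be $\Omega(n)$. We make no claim about versions that average over a random utility vector.

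## 6 CONCLUSION

The guarantee for *2RI* follows from counting its error-free iterations, with no estimate of how far an error moves the search. Under (P), the same count handles *Verify-Point*. For $d\ge3$, Theorem 1(a) shows that a sublinear guarantee for questions about dataset points needs an assumption on the data or the user. A natural next step is to find geometric conditions that imply (P) with small $c$.

## A RELATED PROOFS

Theorems 2 and 3 do not depend on this appendix.

### A.1 Proof of Theorem 1(a)

Following [6], for $1\le i,j\le n$ let

$$p_j=8^j\,(1-2j^2,\;4j,\;-2),\qquad u_i=(1,\,i,\,i^2).$$

Then $u_i\cdot p_j=8^j(1-2(j-i)^2)$, which is positive for $j=i$ and negative otherwise. Its absolute value increases strictly with $j$, since consecutive values of $|1-2(j-i)^2|$ differ by a factor of at most 7. So $u_i$ ranks $p_i$ first and the other points in order of index. In particular, for $i\ge2$, the vectors $u_1$ and $u_i$ disagree exactly on the pairs $\{p_j,p_i\}$ with $j<i$.

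To normalize, translate and positively rescale each coordinate so that its minimum is 0 and its maximum is 1. Rescale the coordinates of each $u_i$ inversely, and divide by their sum. For $d>3$, append coordinates that equal 1 on all points and have weight 0. No ranking changes. Every point is top-1 for some user, so all $n$ points are candidates.

We use the following inequality [7, Lemma 1]. Suppose a procedure samples adaptively from finitely many sources and halts almost surely. Source $a$ gives independent samples with law $\nu_a$ in one model and $\nu'_a$ in another, the two laws being mutually absolutely continuous. If $N_a$ counts the samples from $a$, then every event $A$ determined by the run satisfies

$$\sum_aE_\nu[N_a]\,\mathrm{KL}(\nu_a,\nu'_a)\ \ge\ \mathrm{kl}\big(P_\nu(A),P_{\nu'}(A)\big),$$

where $\mathrm{kl}(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. The inequality extends to randomized procedures by conditioning on their coins and using the convexity of $\mathrm{kl}$.

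Let user $i$ have vector $u_i$ and err independently with probability exactly $\theta$. The sources are the pairs of points. A pair has divergence $\kappa(\theta)$ if users 1 and $i$ disagree on it, and 0 otherwise.

For $i\ge2$, let $M_i$ count the questions on pairs $\{p_j,p_i\}$ with $j<i$. The event that $p_1$ is returned has probability at least $1-\delta$ for user 1 and at most $\delta$ for user $i$. Hence

$$E_1[M_i]\,\kappa(\theta)\ge\mathrm{kl}(1-\delta,\delta)=\kappa(\delta).$$

No question is counted by two different $M_i$, so summing over $i=2,\dots,n$ proves the claim for user 1. □

### A.2 Proof of Theorem 1(b)

We reproduce the walk of [5] to confirm that it works in the error model of Section 2.2.

Form an infinite tree with root $[1,n]$. A node $[a,b]$ with $a<b$ has children $[a,r]$ and $[r+1,b]$, where $r=\lfloor\frac{a+b}2\rfloor$. A singleton has one child, a copy of itself. Every node at depth at least $\ell=\lceil\log n\rceil$ is a singleton.

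Walk for $T\ge\ell$ steps from the root. At $[a,b]$, check questions $a-1$, $b$ and (if $a<b$) $r$, where they exist, with $k=k(\frac1{12})$. Move to the parent if the verdicts on $a-1$ and $b$ place $h$ outside $[a,b]$. Otherwise move to the indicated child, or to the only child. At the end, return a point of the current node.

Let $v$ be the node at depth $T$ that contains $h$, and let $W$ count the steps with a wrong verdict. Every other step moves one edge closer to $v$, so the final distance to $v$ is at most $2W$. If $2W\le T-\ell$, the final node is therefore $[h,h]$.

By Lemma 2, each step has a wrong verdict with conditional probability at most $\frac14$, so $E[3^W]\le(3/2)^T$. Thus

$$P(2W>T-\ell)\le(3/2)^T\,3^{-(T-\ell)/2}=(3/4)^{T/2}\,3^{\ell/2}.$$

This is at most $\delta$ for a suitable $T=O(\log\frac n\delta)$. For fixed $\theta$, each step uses $O(1)$ questions. □
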